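# THE EXACT MAXIMUM LEVEL OF LIPSCHITZ NOISE IN BLACK-BOX OPTIMIZATION, WITH AN EXTENSION TO EVERY MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adversarial deterministic noise a gradient-free method can tolerate in non-smooth convex stochastic optimization. Let the objective be $M$-Lipschitz in dimension $d$, let a solution lie within distance $R$ of the starting point, and let the noise be $\Delta$-Lipschitz. We prove that accuracy $\varepsilon$ can be guaranteed if and only if $\Delta<\varepsilon/R$. The optimal number of two-point oracle calls is then $\Theta\big(dM^2R^2/(\varepsilon^2-\Delta^2R^2)\big)$. We also remove the Lipschitz assumption on the noise. For an arbitrary modulus of continuity $\omega$, solvability is decided, up to absolute constants, by the condition $\omega(h)/h\lesssim\varepsilon/R$ at one explicit scale $h$. In particular, this gives the maximum level of Hölder noise for every exponent.

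*Key words and phrases*: maximum noise level, black-box optimization, adversarial noise, modulus of continuity.

## §1. Introduction

A systematic error in the values of a function cannot be removed by repeating the measurement. It therefore limits the accuracy of any method that uses only function values. We study this limit for the problem

$$\min_{x\in Q\subseteq\mathbb R^d}\{f(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$

where $f$ is convex, $M$-Lipschitz and possibly non-smooth. A solution lies within distance $R$ of the starting point, and the oracle returns $f(x,\xi)+\delta(x)$ with an unknown deterministic function $\delta$.

Gradient-free methods are compared by the number of iterations $N$, the number of oracle calls $T$, and the maximum noise level compatible with accuracy $\varepsilon$. Without noise, randomized smoothing gives $N=O(d^{1/4}MR/\varepsilon)$ and $T=O(dM^2R^2/\varepsilon^2)$ [2]. This order of $T$ is optimal [4].

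For noise bounded in absolute value, the maximum level with polynomially many calls is $\max\{\varepsilon^2/(\sqrt dMR),\varepsilon/d\}$ up to logarithms [5, 6, 7]. For $\Delta$-Lipschitz noise, the main theorem of Lobanov and Gasnikov [1] allows $\Delta\lesssim\varepsilon/(R\sqrt d)$. Dvinskikh et al. [8] obtained the same level for saddle-point problems, with an impossibility bound of order $\varepsilon$. The closest work is that of Loginov et al. [9]. For convex objectives with smoothness of order greater than two, they remove the factor $\sqrt d$ and determine the level up to constants.

We go further in two directions. First, without any smoothness, we find the exact threshold and the rate at which it is approached. For $T\gtrsim dM^2R^2/\varepsilon^2$, the maximum level is

$$\Delta_{\max}(\varepsilon,T)=\sqrt{\frac{\varepsilon^2}{R^2}-\Theta\Big(\frac{dM^2}{T}\Big)}$$

(Theorem 1). At any fixed fraction of $\varepsilon/R$ below one, our method keeps the noiseless orders of both $N$ and $T$.

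Second, the noise need not be Lipschitz, or even continuous. It suffices that its increments over distances at most

$$h_T=\max\Big\{\frac\varepsilon M\sqrt{\frac{\ln T}d},\ \frac{R\ln T}d\Big\}$$

be bounded by a small constant times $\varepsilon h_T/R$. For every modulus of continuity this condition is also necessary, up to an absolute constant, for budgets ranging from polynomial to exponential (Theorem 2 and Corollary 1). Lipschitz noise and bounded noise are the two extreme cases of this criterion.

## §2. Notation and Assumptions

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(r)$ for the closed ball of radius $r$ centered at zero, and $\Pi_Q$ for the projection onto the closed convex set $Q$. We put $Q_\gamma=Q+\mathbb B(\gamma)$. A point $x^0\in Q$ is given, and some solution $x_*$ of (1) satisfies $\|x_*-x^0\|\le R$. We put $f^*=f(x_*)$. Throughout, $d\ge2$ and $0<\varepsilon\le MR/4$. All unspecified constants are absolute.

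*Assumptions on the objective function.*

**Assumption 1.** *The function $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $Q_{\varepsilon/M}$, and $\mathbb EM(\xi)^2\le M^2$.*

**Assumption 2.** *The function $f$ is convex on $Q_{\varepsilon/M}$.*

Our $M$ is the constant denoted by $M_2$ in [1].

*Assumptions on the deterministic noise.*

**Definition 1** (Zero-order oracle). *In one call the method chooses two points of $Q_{\varepsilon/M}$. The oracle draws a fresh $\xi$ and returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$ at both points. Here $\delta$ is a fixed Borel function.*

**Assumption 3** (Lipschitz noise). *For all $x,y$, we have $|\delta(x)-\delta(y)|\le\Delta\|x-y\|$.*

**Assumption 4** (General modulus). *For all $x\ne y$, we have $|\delta(x)-\delta(y)|\le\omega(\|x-y\|)$. Here $\omega:(0,\infty)\to[0,\infty)$ is nondecreasing and $\omega(t)/t$ is nonincreasing.*

Assumption 3 is the noise model of [1]. Assumption 4 covers every concave modulus, including $\omega(t)=\Delta t^\alpha$ for $0\le\alpha\le1$.

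**Definition 2.** *A possibly randomized method is $\varepsilon$-accurate if its output $\hat x\in Q$ satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for every admissible objective and noise. For $Q=x^0+\mathbb B(R)$, let $\Delta_{\max}(\varepsilon,T)$ be the supremum of the levels $\Delta$ in Assumption 3 for which such a method with at most $T$ calls exists.*

Our hard instances are defined on all of $\mathbb R^d$, so the lower bounds hold even if queries are unrestricted. Translating and rescaling the argument, and dividing values by $MR$, reduces every statement to the *normalized case* $x^0=0$, $M=R=1$.

## §3. Idea of the smoothing schemes

For Lipschitz noise we use $l_2$ randomization, as in [1]. Let $\tilde u$ and $u$ be uniform on the unit ball and the unit sphere, respectively. For a function $g$, put $g_\gamma(x)=\mathbb Eg(x+\gamma\tilde u)$, where $0<\gamma<\varepsilon/M$.

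**Lemma 1** ([2, 3]). *For Lipschitz $g$ we have $\nabla g_\gamma(x)=\frac d\gamma\mathbb E[g(x+\gamma u)u]$. Under Assumptions 1 and 2, the function $f_\gamma$ is convex on $Q$, satisfies $f\le f_\gamma\le f+\gamma M$ there, and has an $L$-Lipschitz gradient with $L=\sqrt dM/\gamma$.*

For rough noise we need to smooth at larger scales, where the error $\gamma M$ is too high. We therefore replace the uniform average by a Gibbs average. For a convex body $K\supset Q$, parameters $\mu,\beta>0$ and a point $y\in Q$, define

$$P_y(x)=f(x)+\frac\mu2\|x-y\|^2,\qquad \pi_y\propto e^{-P_y/\beta}\mathbf 1_K,\qquad\tilde\pi_y\propto e^{-(P_y+\delta)/\beta}\mathbf 1_K.\tag{2}$$

The gradient approximation is then $\mu(y-X)$ with $X\sim\tilde\pi_y$. Such averages are known from local-entropy and zero-order proximal methods [13, 14, 15]. We use the quadratic term in two ways: it gives a dimension-free bound on the bias, and it keeps $\tilde\pi_y$ nearly log-concave along every line.

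The analysis relies on the following known facts. Here $\mathcal W$ is the quadratic Wasserstein distance and $\mathrm{KL}$ is the relative entropy.

**Lemma 2.**

(a) (Talagrand's inequality; see [18].) *If $\pi\propto e^{-V}\mathbf 1_K$ and $V$ is $\kappa$-strongly convex, then $\mathcal W(\pi',\pi)^2\le\frac2\kappa\mathrm{KL}(\pi'\|\pi)$ for every probability measure $\pi'$.*

(b) (Localization [17].) *Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $x_0,x_1$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(t)^{d-1}g_i((1-t)x_0+tx_1)\,dt>0$ for $i=1,2$.*

(c) (Mixing [17].) *Let a lazy reversible Markov chain have conductance at least $\Phi$, and let its initial law have density at most $\Lambda$ with respect to the stationary law. After $j$ steps, the total variation distance to stationarity is at most $\sqrt\Lambda(1-\Phi^2/2)^j$.*

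## §4. Main Results

Assumptions 1 and 2 are in force throughout this section.

### 4.1. Lipschitz noise

We start with the usual gradient approximation

$$G(x)=\frac d{2\gamma}\big(f_\delta(x+\gamma u,\xi)-f_\delta(x-\gamma u,\xi)\big)u.$$

A dimension-free bias bound for a related estimator appears in [9]. The noiseless case of the moment bound below appears in [10].

**Lemma 3** (Bias and second moment). *Under Assumption 3, for all $x\in Q$,*

$$\|\mathbb EG(x)-\nabla f_\gamma(x)\|\le\Delta,\qquad\mathbb E\|G(x)\|^2\le2d(M+\Delta)^2.$$

**Proof.** By Lemma 1 the bias equals $\nabla\delta_\gamma(x)$, and $\delta_\gamma$ is $\Delta$-Lipschitz.

For fixed $\xi$, the function $u\mapsto(f_\delta(x+\gamma u,\xi)-f_\delta(x-\gamma u,\xi))/(2\gamma)$ is odd and $(M(\xi)+\Delta)$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $(M(\xi)+\Delta)^2/(d-1)$. It remains to average over $\xi$ and use $d^2/(d-1)\le2d$. □

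We use the accelerated scheme of Lan [11] with different weights and steps. Put $\lambda=\varepsilon/R^2$ and

$$a_k=\frac{6k(N+1-k)}{N(N+1)(N+2)},\quad A_k=\sum_{j=1}^ka_j,\quad W_k=\sum_{j=k}^Na_j,\quad c_k=\frac{12L}{N^2}+\lambda W_k.$$

Empty sums are zero, and $A_N=W_1=1$. Starting from $x_0=z_0=x^0$, compute for $k=1,\dots,N$

$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\quad z_k=\Pi_Q\Big(z_{k-1}-\frac{a_k}{c_k}G_k\Big),\quad x_k=\frac{A_{k-1}x_{k-1}+a_kz_k}{A_k},\tag{3}$$

where $G_k$ is the average of $B$ independent copies of $G(y_k)$.

The decrease of $c_k$ absorbs the bias. Related schedules occur in [12] for the subgradient method with a total corruption budget. Our weights become small at both ends of the run, which allows acceleration and avoids a logarithm in the variance term.

**Lemma 4** (Convergence). *Under Assumption 3 with $\Delta\le M$, method (3) satisfies*

$$\mathbb Ef(x_N)-f^*\le\frac\varepsilon2+\frac{\Delta^2R^2}{2\varepsilon}+\frac{48dM^2R^2}{\varepsilon NB}+\frac{6LR^2}{N^2}+\gamma M.\tag{4}$$

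**Proof.** For $j\le k$ we have $a_j\ge ja_k/k$, so $A_k\ge ka_k/2$. Together with the symmetry $a_k=a_{N+1-k}$, this gives

$$a_k^2/A_k\le12/N^2,\qquad a_k^2/W_k\le12/N^2.\tag{5}$$

By Lemma 3, $G_k=\nabla f_\gamma(y_k)+b_k+\zeta_k$. Here $\|b_k\|\le\Delta$, the vector $\zeta_k$ is centered given the past, and $\mathbb E\|\zeta_k\|^2\le8dM^2/B$. Put

$$r_k=\|z_k-x_*\|,\qquad s_k=\|z_k-z_{k-1}\|,\qquad E_k=A_k(f_\gamma(x_k)-f_\gamma(x_*)).$$

Apply smoothness at $y_k$, using $x_k-y_k=\frac{a_k}{A_k}(z_k-z_{k-1})$. Then bound the linearization of $f_\gamma$ at $y_k$ by $f_\gamma$ at the points $x_{k-1}$ and $x_*$. With (5), this yields

$$E_k-E_{k-1}\le a_k\langle G_k-b_k-\zeta_k,z_k-x_*\rangle+\frac{6L}{N^2}s_k^2.$$

The optimality condition for the projection and Young's inequality give

$$\begin{aligned}
a_k\langle G_k,z_k-x_*\rangle&\le\tfrac{c_k}2(r_{k-1}^2-r_k^2-s_k^2),\\
-a_k\langle b_k,z_k-x_*\rangle&\le\tfrac{a_k\Delta^2}{2\lambda}+\tfrac{\lambda a_k}2r_k^2,\\
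-a_k\langle\zeta_k,z_k-x_*\rangle&\le-a_k\langle\zeta_k,z_{k-1}-x_*\rangle+\tfrac{a_k^2\|\zeta_k\|^2}{2\lambda W_k}+\tfrac{\lambda W_k}2s_k^2.
\end{aligned}$$

The terms with $s_k^2$ cancel. The terms with $r_k^2$ telescope because $c_k-\lambda a_k=c_{k+1}$. Summing, taking expectations and using (5), we obtain

$$\mathbb EE_N\le\frac{c_1R^2}2+\frac{\Delta^2}{2\lambda}+\frac{48dM^2}{\lambda NB}.$$

Substituting $c_1$ and $\lambda$ and applying Lemma 1 proves (4). □

We can now state the first main result.

**Theorem 1.** *Suppose that Assumption 3 holds. For $\Delta<\varepsilon/R$, put*

$$T_*=\frac{dM^2R^2}{\varepsilon^2-\Delta^2R^2},\qquad\eta=\frac{\varepsilon^2-\Delta^2R^2}\varepsilon.$$

(a) *If $\Delta<\varepsilon/R$, then on every $Q$ method (3), with suitable $\gamma$ and $B$, is $\varepsilon$-accurate after $N=\lceil15d^{1/4}MR/\eta\rceil$ iterations and at most $292\,T_*$ calls.*

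(b) *If a method with at most $T$ calls is $\varepsilon$-accurate on $Q=x^0+\mathbb B(R)$, then $\Delta<\varepsilon/R$ and $T\ge T_*/1664$.*

*Consequently, for $T\ge292\,dM^2R^2/\varepsilon^2$,*

$$\frac{\varepsilon^2}{R^2}-\frac{292\,dM^2}T\le\Delta_{\max}(\varepsilon,T)^2\le\frac{\varepsilon^2}{R^2}-\frac{dM^2}{1664\,T}.$$

**Proof.** (a) Take $\gamma=\eta/(6M)$ and $B=\lceil288\,T_*/N\rceil$. The first two terms of (4) sum to $\varepsilon-\eta/2$, and each of the other three is at most $\eta/6$. Since $\varepsilon\le MR/4$, we have $N\le4T_*$. Hence $NB\le292\,T_*$.

(b) We work in the normalized case. It suffices to prove the bound on $T$ for $\Delta<\varepsilon$. Indeed, a method that is accurate at a level $\Delta\ge\varepsilon$ is accurate at all smaller levels, and $T_*\to\infty$ as the level increases to $\varepsilon$.

Put $\tau=\varepsilon-\Delta$. We add a hidden cone to Gaussian linear functions of the kind used in [4]. For $\|g\|\le2\tau$ and $\|y\|=1$, let

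$$f(x,\xi)=\langle g+\xi,x\rangle+\Delta\|x-y\|,\qquad\delta(x)=-\Delta\|x-y\|,\qquad\xi\sim\mathcal N\big(0,\tfrac1{4d}I\big).$$

This instance is admissible because $2\tau+\Delta+\frac12\le1$. The oracle returns $\langle g+\xi,x\rangle$, so the law of $\hat x$ does not depend on $y$. Since $f^*\le f(y)$, we have

$$\mathbb E_g\big[\langle g,\hat x-y\rangle+\Delta\|\hat x-y\|\big]\le\Delta+\tau\quad\text{for every unit vector }y.\tag{6}$$

*The mean output must respond to $g$.* Put $\varphi(g)=-\mathbb E_g\hat x$. Let $g=2\tau v$ with $\|v\|=1$, and take $y=-v$ in (6). Since $\|\hat x+v\|\ge1+\langle\hat x,v\rangle$, we get $\langle\varphi(g),v\rangle\ge\tau/(\Delta+2\tau)$. The map $\varphi$ is continuously differentiable, as shown below. By the divergence theorem, some $g\in\mathbb B(2\tau)$ therefore satisfies

$$\operatorname{div}\varphi(g)\ge\frac d{2(\Delta+2\tau)}.\tag{7}$$

*The output must be small.* For $\|x\|\le1=\|y\|$,

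$$\|x-y\|^2-(1-\langle x,y\rangle)^2=\|x\|^2-\langle x,y\rangle^2.$$

Both $\|x-y\|$ and $1-\langle x,y\rangle$ lie in $[0,2]$. Hence

$$\|x-y\|\ge1-\langle x,y\rangle+\tfrac14(\|x\|^2-\langle x,y\rangle^2).$$

As $d\ge2$, the average of the right side over the sphere is at least $1+\|x\|^2/8$. Averaging (6) over $y$ gives $\Delta\,\mathbb E_g\|\hat x\|^2\le24\tau$. Since $\|\hat x\|\le1$, it follows that

$$\mathbb E_g\|\hat x\|^2\le\frac{26\tau}{\Delta+2\tau}\qquad\text{for all }g\in\mathbb B(2\tau).\tag{8}$$

*The Cramér–Rao argument.* Let $J_t$ be the orthogonal projector onto the span of the two points of call $t$. The reply to this call is equivalent to $Z_t=J_t(g+\xi_t)$. The joint law of the random seed and the replies has density

$$\exp\Big(4d\sum_t\big(\langle g,Z_t\rangle-\tfrac12\|J_tg\|^2\big)\Big)$$

with respect to its law at $g=0$. The output is bounded and the $Z_t$ have Gaussian tails, so we may differentiate under the expectation. Thus $\varphi$ is continuously differentiable, and

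$$\operatorname{div}\varphi(g)=-\mathbb E_g\langle\hat x,S\rangle,\qquad S=4d\sum_tJ_t\xi_t.$$

The summands are martingale differences and $\operatorname{rank}J_t\le2$, so $\mathbb E_g\|S\|^2\le8dT$. By (7), (8) and the Cauchy–Schwarz inequality,

$$T\ge\frac d{832\,\tau(\Delta+2\tau)}\ge\frac d{1664(\varepsilon^2-\Delta^2)}.\qquad\square$$

Theorem 1 raises the level of [1] by a factor of $\sqrt d$ and identifies the sharp constant. It also shows that the cost near the threshold grows as $(\varepsilon-\Delta R)^{-1}$. An error bound of the usual additive form $\Delta R+O(MR\sqrt{d/T})$ would give only $(\varepsilon-\Delta R)^{-2}$.

**Remark 1** (Smooth setting). If $\nabla f$ is $L_0$-Lipschitz, Lemma 4 holds with $L=L_0$, and $\lceil6R\sqrt{L_0/\eta}\rceil$ iterations suffice. The threshold stays the same: the instances $f(x)=\pm\Delta\langle v,x\rangle$ and $\delta=-f$, with $\|v\|=1$ and $\Delta\le M$, force error $\Delta R$ on the ball.

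**Remark 2** (Other feasible sets). Let $Q$ be compact, and let $x^0$ and $R$ be the center and radius of its smallest enclosing ball. Then $\varepsilon/R$ is the exact threshold on $Q$ as well. Indeed, take $f(x)=\Delta\|x-y\|$ and $\delta=-f$, with $y\in Q$ and $\Delta\le M$. The oracle returns zero, and the worst-case error is at least $\Delta\max_{y\in Q}\|\mathbb E\hat x-y\|\ge\Delta R$.

### 4.2. Noise with an arbitrary modulus of continuity

In Lemmas 5–7 we work in the normalized case and replace $Q$ by $Q\cap\mathbb B(1)$, which still contains $x_*$. Fix $\ell\in[1,d]$ and choose the parameters in (2) as follows:

$$\Delta=\frac\varepsilon{22},\quad h_0=\max\Big\{\Delta\sqrt{\frac\ell d},\frac\ell d\Big\},\quad\mu=\frac\Delta{h_0},\quad\beta=\frac{\Delta h_0}\ell,\quad\gamma=2\Delta,\quad K=Q_\gamma.$$

Then $h_0\le1$ and $K\subset\mathbb B(2)$. About the noise, the three lemmas assume only that

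$$|\delta(x)-\delta(x')|\le\Delta(\|x-x'\|+h_0)\qquad\text{for }x,x'\in K.\tag{9}$$

Let $m(y)$ and $\tilde m(y)$ be the means of $\pi_y$ and $\tilde\pi_y$.

**Lemma 5** (Bias). *For $y\in Q$, we have $\mu\|\tilde m(y)-m(y)\|\le3\Delta$ and $\beta\,\mathrm{KL}(\tilde\pi_y\|\pi_y)\le4\Delta$.*

**Proof.** Write $\mathcal W=\mathcal W(\tilde\pi_y,\pi_y)$. The logarithm of $d\tilde\pi_y/d\pi_y$ is $-\delta/\beta$ plus a constant. Applying (9) to an optimal coupling gives

$$\beta\,\mathrm{KL}(\tilde\pi_y\|\pi_y)+\beta\,\mathrm{KL}(\pi_y\|\tilde\pi_y)=\mathbb E_{\pi_y}\delta-\mathbb E_{\tilde\pi_y}\delta\le\Delta(\mathcal W+h_0).$$

Lemma 2(a) with $\kappa=\mu/\beta$ now gives $\mathcal W^2\le2h_0(\mathcal W+h_0)$, so $\mathcal W\le3h_0$. Both claims follow, since $\|\tilde m(y)-m(y)\|\le\mathcal W$. □

Next we show that $\mu(y-m(y))$ can play the role of a subgradient. Put $\Gamma(y)=\mu\langle y-m(y),y-x_*\rangle$.

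**Lemma 6** (Subgradient inequality). *Let $y\in Q$.*

(i) *If $h_0=\ell/d$, then $\mathbb E_{\tilde\pi_y}f-f^*\le\Gamma(y)+11\Delta$.*

(ii) *If $h_0>\ell/d$, then $f(y)-f^*\le\Gamma(y)+3\Delta$.*

**Proof.** (i) Here $\beta d=\Delta$. Put $V=(P_y-\min_KP_y)/\beta$. For $z\in K$ and $0\le t<1$, a change of variables gives

$$\int_Ke^{-V((1-t)x+tz)}\,dx\le(1-t)^{-d}\int_Ke^{-V(x)}\,dx,\tag{10}$$

with equality at $t=0$. Take $z=x_*$ and differentiate at $t=0$, which is allowed because $V$ is Lipschitz. We get

$$\mathbb E_{\pi_y}\langle\nabla f(x)+\mu(x-y),x-x_*\rangle\le\beta d.$$

By convexity, the left side is at least $\mathbb E_{\pi_y}[f(x)+\mu\|x-y\|^2]-f^*-\Gamma(y)$. Therefore

$$\min_KP_y\le f^*+\Gamma(y)+\Delta.$$

Now let $z$ minimize $V$, and take $t=1/2$ in (10). Since $V((x+z)/2)\le V(x)/2$, we obtain $\mathbb E_{\pi_y}e^{V/2}\le2^d$. The variational inequality for relative entropy gives

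$$\tfrac12\mathbb E_{\tilde\pi_y}V\le\mathrm{KL}(\tilde\pi_y\|\pi_y)+d\ln2.$$

By Lemma 5, $\mathbb E_{\tilde\pi_y}f\le\mathbb E_{\tilde\pi_y}P_y\le\min_KP_y+10\Delta$. This proves (i).

(ii) Here $\beta/\mu=\Delta^2/d$ and $1/\mu=\sqrt{\ell/d}\le\Delta$. Let $Z\sim\mathcal N(0,\frac\beta\mu I)$ and

$$\phi(y)=-\beta\ln\mathbb E\big[\mathbf 1_K(y+Z)e^{-f(y+Z)/\beta}\big].$$

A convolution of log-concave functions is log-concave, so $\phi$ is convex. Differentiation gives $\nabla\phi(y)=\mu(y-m(y))$. Hence $\phi(y)-\phi(x_*)\le\Gamma(y)$.

For $p\in\partial f(y)$ we have $\|p\|\le1$, and so

$$\phi(y)\ge f(y)-\beta\ln\mathbb Ee^{-\langle p,Z\rangle/\beta}\ge f(y)-\frac1{2\mu}\ge f(y)-\frac\Delta2.$$

By Markov's inequality, $\|Z\|\le2\Delta=\gamma$ with probability at least $3/4$. Hence $\phi(x_*)\le f^*+2\Delta+\beta\ln\frac43\le f^*+\frac52\Delta$. Combining the three bounds proves (ii). □

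It remains to sample from $\tilde\pi_y$ using the oracle. We follow the conductance method for nearly log-concave densities [16, 17].

**Lemma 7** (Sampling). *For $y\in Q$ and $0<\zeta<1$, one can generate a point of $K$ whose law is within total variation distance $\zeta$ of $\tilde\pi_y$, using at most $(e^\ell d/(\Delta\zeta))^{C}$ calls.*

**Proof.** Put $U=(P_y+\delta)/\beta$ and $\tilde\pi=\tilde\pi_y$.

*Step 1: near log-concavity.* The function $\delta_1(x)=\inf_{x'\in K}\{\delta(x')+\Delta\|x-x'\|\}$ is $\Delta$-Lipschitz. By (9), the continuous function $U_1=(P_y+\delta_1)/\beta$ satisfies $0\le U-U_1\le\ell$ on $K$. For $x,x'\in K$ at distance $s$ and $t\in[0,1]$,

$$U_1((1-t)x+tx')-(1-t)U_1(x)-tU_1(x')\le\frac{t(1-t)}\beta\Big(2\Delta s-\frac{\mu s^2}2\Big)\le\frac\ell2.\tag{11}$$

*Step 2: isoperimetry.* We claim that every measurable partition $K=S_1\cup S_2\cup S_3$ with $\operatorname{dist}(S_1,S_2)\ge\rho>0$ satisfies

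$$\tilde\pi(S_3)\ge\tfrac\rho8e^{-3\ell/2}\min\{\tilde\pi(S_1),\tilde\pi(S_2)\}.\tag{12}$$

For $i=1,2$, let $O_i$ consist of the interior points of $K$ at distance less than $\rho/4$ from $S_i$. Let $O_3=K\setminus(O_1\cup O_2)$. Up to null sets, $S_1\subset O_1$, $S_2\subset O_2$ and $O_3\subset S_3$. Put $\chi=\frac\rho8e^{-\ell/2}$. Since $0\le U-U_1\le\ell$, it suffices to show that

$$\int_{O_3}e^{-U_1}\ge\chi\min_{i=1,2}\int_{O_i}e^{-U_1}.$$

Suppose this fails. Apply Lemma 2(b) to the lower semicontinuous functions $e^{-U_1}(\chi\mathbf 1_{O_i}-\mathbf 1_{O_3})$, extended by zero outside $K$. We obtain a segment $I\subset K$ and a weight $q=l^{d-1}e^{-U_1}$ such that

$$\int_{I\cap O_3}q<\chi\int_{I\cap O_i}q,\qquad i=1,2.$$

In particular, $I$ meets both $O_1$ and $O_2$. We integrate with respect to arc length.

Put $q_i=\sup_{I\cap O_i}q$. Since $I$ has length at most $4$, we have $\int_{I\cap O_i}q\le4q_i$. Between any point of $I\cap O_1$ and any point of $I\cap O_2$, the segment contains a subset of $O_3$ of length at least $\rho/2$. By (11) and the log-concavity of $l^{d-1}$, the weight there is at least $e^{-\ell/2}$ times the smaller of its two endpoint values. Thus

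$$\int_{I\cap O_3}q\ge\tfrac\rho2e^{-\ell/2}\min\{q_1,q_2\}\ge\chi\min_{i=1,2}\int_{I\cap O_i}q.$$

This contradiction proves (12).

*Step 3: the walk.* Put $r=\min\{\gamma/(2d),\beta/(2+4\mu)\}$ and $\rho=r/(4d)$. From $x$, propose a uniform point $x'\in x+\mathbb B(r)$. Reject it if $x'\notin K$, and otherwise accept it with probability $\frac12\min\{1,e^{U(x)-U(x')}\}$. This chain is lazy and reversible with respect to $\tilde\pi$. By (9), each proposal in $K$ is accepted with probability at least $\frac12e^{-\ell-1}$.

The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $d/2$. Hence a slab of width $t$ contains at most a fraction $dt/(2r)$ of $\mathbb B(r)$. The same bound holds for the part of $\mathbb B(r)$ outside its translate by a vector of length $t$.

Write $x\in K$ as $z+tn$ with $z\in Q$, $\|n\|=1$ and $0\le t\le\gamma$. If $\|v\|\le r$ and $\langle v,n\rangle\le-r^2/\gamma$, then $\|tn+v\|\le\gamma$: this holds at $t=0$ and $t=\gamma$, and the norm is convex. Thus $K$ contains at least a fraction $\frac12-\frac{dr}{2\gamma}\ge\frac14$ of $x+\mathbb B(r)$.

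Consequently, the proposal balls of two points at distance at most $\rho$ share, inside $K$, at least $1/8$ of their volume. Their transition laws have common mass at least $p_0=e^{-\ell-1}/16$.

Given a measurable $S\subset K$, let $S_1\subset S$ and $S_2\subset K\setminus S$ consist of the points from which the probability of changing sides is less than $p_0/2$. Then $\operatorname{dist}(S_1,S_2)\ge\rho$. Let $S_3$ be the rest of $K$. By reversibility, the stationary flow out of $S$ is at least $p_0\tilde\pi(S_3)/4$. Moreover,

$$\min\{\tilde\pi(S_1),\tilde\pi(S_2)\}\ge\min\{\tilde\pi(S),\tilde\pi(K\setminus S)\}-\tilde\pi(S_3).$$

Together with (12), this bounds the conductance from below by $\Phi=p_0\rho e^{-3\ell/2}/64$.

Start from the uniform law on $y+\mathbb B(\gamma)\subset K$. Its density with respect to $\tilde\pi$ is at most $\Lambda$, where $\ln\Lambda=d\ln(2/\gamma)+(5+8\mu)/\beta$. Note that $\mu\le d$ and $1/\beta\le d/\Delta$. By Lemma 2(c), the distance to $\tilde\pi$ is at most $\zeta/2$ after a number of steps $j$ that is polynomial in $e^\ell d/(\Delta\zeta)$.

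*Step 4: stochastic values.* A call at $(x,x')$ gives an unbiased estimate of $U(x)-U(x')$ with variance at most $r^2/\beta^2\le1$. At each step, average $\lceil4j^2/\zeta^2\rceil$ such estimates. The acceptance probability is a 1-Lipschitz function of this difference, so it changes by at most $\zeta/(2j)$. Over $j$ steps the law changes by at most $\zeta/2$. □

We can now state the second main result.

**Theorem 2.** *Suppose that Assumption 4 holds, $\varepsilon\le MR/24$ and $1\le\ell\le d$. Put*

$$h=\max\Big\{\frac\varepsilon M\sqrt{\frac\ell d},\ \frac{R\ell}d\Big\}.$$

(a) *If $\omega(h)/h\le\varepsilon/(500R)$, then on every $Q$ there is an $\varepsilon$-accurate method with at most $(e^\ell dMR/\varepsilon)^{C_0}$ calls, where $C_0\ge1$ is an absolute constant.*

(b) *If $\omega(h)/h\ge3500\,\varepsilon/R$ and $\ell\le d/576$, then no method with at most $e^\ell$ calls is $\varepsilon$-accurate on $Q=x^0+\mathbb B(R)$, even for deterministic objectives.*

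**Proof.** We work in the normalized case.

(a) With the parameters above, $h/22\le h_0\le h$. Thus $\omega(h_0)\le\varepsilon h/500\le\Delta h_0$. The two monotonicity conditions on $\omega$ now give (9).

Put $n=\lceil16/h_0^2\rceil$ and $y_1=0$. For $k=1,\dots,n$, let

$$X_k\sim\tilde\pi_{y_k},\qquad y_{k+1}=\Pi_Q\Big(y_k-\frac{y_k-X_k}{4\sqrt n}\Big).$$

Expand $\|y_{k+1}-x_*\|^2$, use $\|y_k-X_k\|\le4$, and sum over $k$. This gives

$$\frac\mu n\sum_{k=1}^n\langle y_k-X_k,y_k-x_*\rangle\le\frac{4\mu}{\sqrt n}\le\Delta.$$

Since $\|y_k-x_*\|\le2$, Lemma 5 yields $\frac1n\sum_k\mathbb E\Gamma(y_k)\le7\Delta$.

If $h_0=\ell/d$, output $\Pi_Q(\frac1n\sum_kX_k)$. The projection moves the point by at most $2\Delta$, so by Lemma 6(i) and convexity the expected error is at most $20\Delta$. Otherwise output $\frac1n\sum_ky_k$, whose expected error is at most $10\Delta$ by Lemma 6(ii).

Finally, generate each $X_k$ by Lemma 7 with $\zeta=\Delta/n$. The law of the output changes by at most $\Delta$ in total variation, so the expected error grows by at most $2\Delta$. The total is at most $22\Delta=\varepsilon$. Since $n\le17d^2$, the number of calls is as stated.

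(b) We hide a direction as in [5], using the support function of a spherical belt as in [7]. Here the noise must have both a small amplitude and a Lipschitz constant of order $\varepsilon$. We arrange this by switching off the hidden linear term gradually. Put

$$\theta=3\sqrt{\ell/d}\le\tfrac18,\qquad a=6\varepsilon\le\tfrac14,\qquad q=\max\{\theta,2a\}\le\tfrac12.$$

Define the convex nondecreasing function $H\ge0$ by $H(0)=0$ and $H'(t)=\frac aq\min\{1,t_+/(4q)\}$. For a unit vector $w$, let

$$\sigma_w(x)=\max\{\langle v,x\rangle:\|v\|\le1,\ |\langle v,w\rangle|\le\theta\},$$

$$f_w(x)=H\big(\sigma_w(x)+q\langle w,x\rangle\big)-a\langle w,x\rangle.$$

The function $f_w$ is convex. Its subgradients have the form $H'v+(qH'-a)w$ with $\|v\|\le1$, so their norms are at most $a/q+a\le1$. Also,

$$f_w(w)=H(\theta+q)-a\le H(2q)-a=-a/2.$$

Call a point $x$ *visible* if $|\langle w,x\rangle|\le\theta\|x\|$. At such a point $\sigma_w(x)=\|x\|$. If it also lies in $Q$, then $f_w(x)\ge-a/8$, so its error is at least $3a/8$.

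To define the noise, consider on the convex cone $\{(r,t):|t|\le\theta r\}$ the function

$$\psi(r,t)=H(r)-H(r+qt)+at.$$

It vanishes for $r\ge8q$, since $H$ is affine with slope $a/q$ on $[4q,\infty)$. For $r\le8q$ we have $0\le\partial_t\psi\le a$ and $|\partial_r\psi|\le\frac a{4q^2}q|t|\le2a\theta\le a$. Since $\psi(r,0)=0$, it follows that $|\psi|\le8aq\theta$.

Let $t_w(x)$ be the median of $-\theta\|x\|$, $\langle w,x\rangle$ and $\theta\|x\|$. This function is 1-Lipschitz. Hence $\delta_w(x)=\psi(\|x\|,t_w(x))$ is $2a$-Lipschitz and bounded in absolute value by $8aq\theta$. Since $q\theta\le36h$, for points $x,x'$ at distance $s>0$ we get

$$|\delta_w(x)-\delta_w(x')|\le3456\,\varepsilon\min\{s,h\}\le\frac{\omega(h)}h\min\{s,h\}\le\omega(s).$$

So the noise is admissible. At every visible point, $f_w(x)+\delta_w(x)=H(\|x\|)$.

Fix the random seed and run the method against $H(\|x\|)$. Its queries and output form at most $3e^\ell$ points that do not depend on $w$. For uniform $w$, each fails to be visible with probability at most $2e^{-d\theta^2/2}$ [19]. Thus all are visible with probability at least $1-6e^{-7\ell/2}\ge\frac12$. On this event the run against $f_w+\delta_w$ is the same, and the error is at least $3a/8$. Averaging over the seed and $w$, we find an instance with expected error at least $3a/16>\varepsilon$. □

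**Corollary 1.** *Let $Q=x^0+\mathbb B(R)$, $\varepsilon\le MR/24$ and $(dMR/\varepsilon)^{2C_0}\le T\le e^{d/576}$. Let $h_T$ be as in §1. An $\varepsilon$-accurate method with at most $T$ calls exists if $\omega(h_T)/h_T\le\varepsilon/(1000\,C_0R)$, and does not exist if $\omega(h_T)/h_T\ge3500\,\varepsilon/R$.*

*In particular, for Hölder noise $\omega(t)=\Delta t^\alpha$, the maximum level is*

$$\Theta\left(\frac\varepsilon R\max\Big\{\frac\varepsilon M\sqrt{\frac{\ln T}d},\ \frac{R\ln T}d\Big\}^{1-\alpha}\right),$$

*uniformly in $\alpha\in[0,1]$.*

**Proof.** Apply Theorem 2(b) with $\ell=\ln T$ and Theorem 2(a) with $\ell=\ln T/(2C_0)$. In the second case $h_T/(2C_0)\le h\le h_T$, so $\omega(h)/h\le2C_0\,\omega(h_T)/h_T$. □

For $M=R=1$ and polynomial budgets, the Hölder level is, up to logarithms,

$$\max\{\varepsilon^{2-\alpha}d^{-(1-\alpha)/2},\ \varepsilon d^{-(1-\alpha)}\}.$$

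At $\alpha=0$ this is the known scale for bounded noise [5, 7]. At $\alpha=1$ it is the order given by Theorem 1. For intermediate $\alpha$, treating Hölder noise as bounded noise on the ball would lose a factor of order $(R/h_T)^\alpha$.

**Remark 3** (Mixed noise). Apply Theorem 2(a) with $\ell=1$ and an affine $\omega$. It shows that one method with polynomially many calls tolerates the sum of a Lipschitz error of order $\varepsilon/R$ and a bounded error of order $\max\{\varepsilon^2/(\sqrt dMR),\varepsilon/d\}$.

## §5. Conclusion

The maximum level of Lipschitz noise in non-smooth convex black-box optimization is exactly $\varepsilon/R$. Below this threshold, the optimal oracle complexity is of order $dM^2R^2/(\varepsilon^2-\Delta^2R^2)$, and an accelerated two-point method attains it. For an arbitrary modulus of continuity, the same threshold applies, up to constants, to the slope of the modulus at a single scale. We do not claim that the number of iterations in Theorem 1 is optimal, and we have not optimized the degree of the polynomial in Theorem 2.
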